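# A Short Proof of the Corrected Partial Likelihood–Relative Entropy Equivalence and Its Application to Perceptrons

Claude

*Autonomous unpublished manuscript*

*Abstract*— **Adalı, Liu, and Sönmez state that, for a continuous conditional probability model and dependent observations, maximizing the partial likelihood (PL) is asymptotically equivalent to minimizing the accumulated relative entropy (ARE). We show that the statement is false as printed, even for bounded covariates, and give a short proof of a corrected version. The correction replaces the two original hypotheses by a condition on the path of the covariates, which every stationary process satisfies. The conclusion is retained in full: almost surely, every PL maximizer approaches the set of ARE minimizers. The proof uses one expectation bound, the Borel–Cantelli lemma, and compactness. It needs no limit theorem for martingales and no variance estimate. For arbitrary covariates, we prove directly that the two cost functions are equivalent at each fixed parameter in the set considered by those authors. The equivalence for single and multilayer perceptrons with stationary inputs follows without any calculation specific to the model.**

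## I. Introduction

NEURAL networks that estimate conditional probabilities are commonly trained by maximizing a likelihood. In signal processing, the observations are dependent and arrive sequentially, and the appropriate criterion is the partial likelihood (PL) of Cox [5]. Its large sample theory was developed by Wong [18] and applied to logistic time series models by Slud and Kedem [14]. The quality of the trained network, however, is measured by its accumulated relative entropy (ARE) from the true conditional distributions, which the learner cannot compute. The central result of Adalı, Liu, and Sönmez [1, Th. 1] states that the two criteria lead asymptotically to the same weights.

The argument in [1] quotes a martingale strong law [18, Lemma 2B], which compares the criteria at a fixed parameter. It then applies this law at the optimizers, which change with the sample size. The hypotheses do not justify that step, and we give examples in which they hold and the conclusion fails. *We therefore do not prove the theorem under its printed hypotheses, since it is false under them.* We prove its conclusion when the covariates do not escape to infinity and return with positive frequency to the regions they have visited. This includes stationary covariates, the setting in which [1] applies the theorem.

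The proof is short because it never compares the two cost functions. It uses only the fact that a maximizer has at least the likelihood of the true parameter. One expectation bound for the square root of the likelihood ratio then takes the place of the strong law. The two hypotheses of [1] are not needed, so they no longer have to be verified for each architecture.

The tools are classical. Maximizing the likelihood over the members of a finite cover is due to Wald [17], and products of square roots go back to Kakutani [8]. Ibragimov and Has'minskii [7, Ch. I] combine the two for independent observations. Hellinger bounds for likelihood maximizers are developed by van de Geer [15] and Zhang [19], and are adapted to sequentially collected data in, e.g., [11]. These are the arguments closest to ours. Tightness of the data is used for uniform laws of large numbers in [12], and convergence to a set of equivalent parameters appears in [13]. Our contribution consists of the counterexamples, the corrected statement, and the reduction of its proof to these tools.

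Section II gives the formulation, the corrected theorem, the result that holds for arbitrary covariates, and the counterexamples. Section III treats stationary covariates and perceptrons, and Section IV concludes. The whole proof of the corrected theorem is Appendix A, which does not depend on the other appendixes.

## II. Equivalence of the Two Learning Criteria

### A. Problem Formulation

Let $\mathcal F_1\subset\mathcal F_2\subset\cdots$ be $\sigma$ fields. The symbol $x_k$ is $\mathcal F_{k+1}$-measurable and belongs to an alphabet $\mathcal S$ of $m$ letters. The covariate $y_k$ is $\mathcal F_k$-measurable and belongs to a complete separable metric space, which is $\mathbb R^N$ in [1]. The weights $\theta$ range over a compact subset $\Theta$ of a Euclidean space. The model is the probability mass function

$$p_\theta(a|y)=f(a,g(y,\theta)),\qquad a\in\mathcal S,$$

where $f$ and $g$ are continuous. As in [1], some $\theta_0\in\Theta$ gives the true distribution:

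$$P(x_k=a\,|\,\mathcal F_k)=p_{\theta_0}(a|y_k).$$

So that the quantities below are finite, we take $p_\theta(a|y)>0$ whenever $p_{\theta_0}(a|y)>0$.

The PL is $\mathcal L_n(\theta)=\prod_{k\le n}p_\theta(x_k|y_k)$. Put

$$r_k(\theta)=\ln\frac{p_{\theta_0}(x_k|y_k)}{p_\theta(x_k|y_k)},\qquad i_k(\theta)=E\{r_k(\theta)|\mathcal F_k\},\qquad j_k(\theta)=\operatorname{Var}\{r_k(\theta)|\mathcal F_k\}.$$

The conditional moments are finite sums over $\mathcal S$, so they are defined for all $\theta$ at once. Let $\mathcal R_n$, $\mathcal I_n$, and $\mathcal J_n$ be the sums of $r_k$, $i_k$, and $j_k$ over $k\le n$. The function $\mathcal I_n$ is the ARE.

Throughout, $\hat\theta_n$ denotes any maximizer of $\mathcal L_n$. Since $\mathcal R_n(\theta)=\ln\mathcal L_n(\theta_0)-\ln\mathcal L_n(\theta)$, we have

$$\mathcal R_n(\hat\theta_n)\le 0. \tag{1}$$

The ARE is nonnegative and vanishes on the closed set

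$$\Theta_0=\{\theta:\ p_\theta(\cdot|y_k)=p_{\theta_0}(\cdot|y_k)\text{ for all }k\},$$

which contains $\theta_0$. Thus every point of $\Theta_0$ minimizes every $\mathcal I_n$.

### B. The Equivalence Theorem

The hypotheses of [1, Th. 1] are that, for each $\theta\ne\theta_0$ and some $\delta=\delta(\theta)>0$,

$$P(\mathcal I_n(\theta)/n>\delta)\to1 \tag{2}$$

and

$$\mathcal J_n(\theta)/n^2\to0\quad\text{in probability.} \tag{3}$$

Its conclusion is that some minimizer of $\mathcal I_n$ approaches some maximizer of $\mathcal L_n$, almost surely on

$$\Omega=\Big\{\theta:\ \mathcal I_n(\theta)\uparrow\infty,\ \sum_k j_k(\theta)/\mathcal I_k^2(\theta)<\infty\Big\}.$$

Terms with $\mathcal I_k=0$ also have $j_k=0$ and are omitted from the sum. The random set $\Omega$ never contains $\theta_0$, the parameter to be estimated. We therefore optimize over all of $\Theta$ and read "on $\Omega$" as a restriction on the outcomes. Section II-C shows that restricting the optimization to $\Omega$ does not save the statement.

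*Definition 1:* A path $y_1,y_2,\ldots$ is *tight* if, for every $\epsilon>0$, there is a compact set $K$ such that

$$\#\{k\le n:\ y_k\notin K\}\le\epsilon n\quad\text{for all large }n. \tag{4}$$

It is *persistent* if every open set $U$ that contains a point of the path satisfies

$$\liminf_{n\to\infty}\ n^{-1}\#\{k\le n:\ y_k\in U\}>0. \tag{5}$$

*Theorem 1:* Almost surely on the event that the covariate path is tight and persistent, every sequence of PL maximizers satisfies

$$\operatorname{dist}(\hat\theta_n,\Theta_0)\to0.$$

In particular, there are minimizers $\theta_n^*$ of $\mathcal I_n$ with $\|\theta_n^*-\hat\theta_n\|\to0$. If, in addition, $\Omega=\Theta\setminus\{\theta_0\}$, then $\hat\theta_n\to\theta_0$.

Appendix A contains the proof. Tightness lets us use the continuity of the model uniformly along the path. Persistence ensures that a parameter that is wrong once is wrong a positive fraction of the time. Neither (2) nor (3) is assumed.

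For bounded covariates that need not be persistent, the same proof gives convergence in probability under (2).

*Corollary 1:* Suppose that all $y_k$ lie in a fixed compact set $K$, that the model is strictly positive on $\Theta\times K$, and that (2) holds for each $\theta\neq\theta_0$. Then every measurable choice of $\hat\theta_n$ converges to $\theta_0$ in probability.

*Proof:* Let $c>0$ be a lower bound for the model on $\Theta\times K$. The inequality $\ln u\le u-1$ gives

$$i_k(\theta)\le\sum_a\frac{(p_{\theta_0}(a|y_k)-p_\theta(a|y_k))^2}{p_\theta(a|y_k)}\le\frac8c\,h(\theta,y_k),$$

with $h$ as in (6) below. The limit (8), which uses only tightness, now gives $\mathcal I_n(\hat\theta_n)/n\to0$ almost surely.

By uniform continuity, each $\theta\ne\theta_0$ has a nonrandom neighborhood $V$ on which $\mathcal I_n(\cdot)\ge\mathcal I_n(\theta)-n\delta(\theta)/2$ for all $n$. Hence $P(\hat\theta_n\in V)\to0$ by (2). For each $\epsilon>0$, finitely many such neighborhoods cover $\{\theta:\|\theta-\theta_0\|\ge\epsilon\}$. ∎

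With no condition on the covariates, the following part of the original statement remains true.

*Theorem 2:* For each fixed $\theta$, we have $\mathcal R_n(\theta)/\mathcal I_n(\theta)\to1$ almost surely on the event $\{\theta\in\Omega\}$. If $\Theta$ is finite, then almost surely on the event $\{\Omega=\Theta\setminus\{\theta_0\}\}$, the point $\theta_0$ is eventually the only minimizer of $\mathcal I_n$ and the only maximizer of $\mathcal L_n$.

This is the limit that [1, eq. (55)] quotes from [18], and it is a case of Chow's strong law [4]. The usual derivation combines the martingale convergence theorem with Kronecker's lemma. Appendix B needs neither. It uses the weighted squares of Hájek and Rényi [6] and Chow [3], stopped in the manner of Lenglart [10].

### C. Why a Correction Is Needed

The index $N$ in [1, eq. (57)] depends on $\theta$, so that inequality is not available at a parameter that varies with $n$. The next result shows that no other argument can close this gap.

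*Proposition 1:* There are two strictly positive binary models, with differentiable $f$ and $g$, that satisfy (2) and (3) for every $\theta\neq\theta_0$, have $\Omega=\Theta\setminus\{\theta_0\}$ on every outcome, and behave as follows.

1) In the first, for every outcome and every $n\ge2$, each minimizer of $\mathcal I_n$ is at distance more than $1/40$ from each maximizer of $\mathcal L_n$. This holds whether both are taken over $\Theta$ or over $\Omega$.
2) In the second, the covariates lie in $[-1,1]$ and $\theta_0$ is the only minimizer of $\mathcal I_n$, yet almost surely no sequence of PL maximizers converges to $\theta_0$.

The models are constructed in Appendix C. They use the familiar fact that a sinusoid of adjustable frequency can fit any pattern of signs [16]. For independent data, examples of inconsistent likelihood maximizers are classical [2]. The second model also shows that persistence cannot be deleted from Theorem 1, even under (2) and (3), and that Corollary 1 cannot be improved to almost sure convergence.

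## III. Stationary Covariates and Application to Perceptron Models

### A. Stationary Covariates

We use Birkhoff's ergodic theorem in the following form [9]. Let $\{y_k\}$ be strictly stationary with invariant $\sigma$ field $\mathcal G$, and let $U$ be a Borel set. Then $n^{-1}\#\{k\le n:y_k\in U\}$ converges almost surely to $\phi_U=P(y_k\in U|\mathcal G)$, which does not depend on $k$.

*Corollary 2:* If $\{y_k\}$ is strictly stationary, the conclusions of Theorem 1 hold almost surely.

*Proof:* Choose increasing compact sets $K_l$ with $P(y_1\notin K_l)\to0$. The variables $\phi_{K_l^c}$ decrease and their means tend to zero, so they tend to zero almost surely. This gives tightness.

Next, $P(y_k\in U,\ \phi_U=0)=E\{\phi_U1_{\{\phi_U=0\}}\}=0$. Applying this to all $k$ and all $U$ in a countable base gives persistence. ∎

No ergodicity, moment, or identifiability assumption is involved.

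### B. Single-Layer and Multilayer Perceptrons

With $\sigma(s)=1/(1+e^{-s})$, the two binary models analyzed in [1] are

$$p_\theta(1|y)=\sigma(\theta^Ty)\qquad\text{and}\qquad p_\theta(1|y)=\sigma\Big(\sum_{l=1}^q v^l\sigma(y^Tw^l)\Big).$$

There, the covariates are taken to be stationary, and (2) and (3) are examined separately for each model. Here it is enough to observe that both models are continuous. Corollary 2 then gives the equivalence whenever the model contains the true conditional distribution. The same holds for any number of layers and any continuous hidden activation.

Dispensing with (2) matters in the multilayer case. If $\Theta$ contains a second weight vector obtained from $\theta_0$ by permuting the hidden units, then $\mathcal I_n$ vanishes at that vector and (2) fails. Theorem 1 still applies, and both vectors belong to $\Theta_0$.

## IV. Conclusions

Growth of information and stability of variance at each fixed parameter make the two cost functions comparable at that parameter, but they do not control the PL maximizer. When the covariate path is tight and persistent, the equivalence of PL maximization and ARE minimization follows from one expectation bound and compactness. This covers every correctly specified continuous network with stationary inputs and weights in a compact set.

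## Appendix A
## Proof of Theorem 1

For a nonempty closed set $B\subset\Theta$, put

$$p_B(a|y)=\max_{\theta\in B}p_\theta(a|y),\qquad \rho_B(y)=\sum_a\sqrt{p_{\theta_0}(a|y)\,p_B(a|y)}\ \le m.$$

For a single parameter, define the squared Hellinger distance

$$h(\theta,y)=1-\rho_{\{\theta\}}(y)=\frac12\sum_a\Big(\sqrt{p_{\theta_0}(a|y)}-\sqrt{p_\theta(a|y)}\Big)^2. \tag{6}$$

*The expectation bound.* Consider

$$W_n=\prod_{k\le n}\left[\sqrt{\frac{p_B(x_k|y_k)}{p_{\theta_0}(x_k|y_k)}}\ e^{1-\rho_B(y_k)}\right].$$

Given $\mathcal F_k$, the first $k-1$ factors are known, and the $k$th has mean $\rho e^{1-\rho}\le1$, where $\rho=\rho_B(y_k)$. Hence $E\{W_n\}\le1$ and $P(W_n>n^2)\le n^{-2}$. By the Borel–Cantelli lemma, almost surely $W_n\le n^2$ for all large $n$.

If $B$ contains a maximizer $\hat\theta_n$, the product of the square roots is at least one by (1). Thus, almost surely, for all large $n$,

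$$\hat\theta_n\in B\quad\Longrightarrow\quad\sum_{k\le n}(1-\rho_B(y_k))\le2\ln n. \tag{7}$$

*The covering.* For each integer $l\ge1$, fix a finite cover of $\Theta$ by nonempty closed subsets of diameter at most $1/l$. Outside one null set, (7) holds for all these countably many sets. Fix such an outcome with a tight path.

Let $\epsilon>0$ and take $K$ as in (4). The function $\sqrt{p_\theta(a|y)}$ is uniformly continuous on $\Theta\times K$. Therefore every member $B$ of a sufficiently fine cover satisfies

$$h(\theta,y)\le1-\rho_B(y)+\epsilon+m1_{\{y\notin K\}}\qquad\text{for all }\theta\in B\text{ and all }y.$$

Apply this to a member containing $\hat\theta_n$ and sum along the path. Since the cover is finite, (4) and (7) bound the sum by $2\ln n+(1+m)\epsilon n$ for all large $n$. As $\epsilon$ is arbitrary,

$$\frac1n\sum_{k\le n}h(\hat\theta_n,y_k)\to0. \tag{8}$$

*The limit points.* Let the path also be persistent, and suppose that a subsequence of $\hat\theta_n$ tends to some $\theta\notin\Theta_0$. Then $h(\theta,y_t)>0$ for some $t$. By continuity, $h\ge c>0$ on a product $V\times U$ of open neighborhoods of $\theta$ and $y_t$. Along the subsequence, the average in (8) is eventually at least $c\,n^{-1}\#\{k\le n:y_k\in U\}$, which contradicts (5).

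All limit points therefore lie in $\Theta_0$, and compactness gives $\operatorname{dist}(\hat\theta_n,\Theta_0)\to0$. Take $\theta_n^*$ to be a point of $\Theta_0$ nearest to $\hat\theta_n$. Finally, $\Theta_0$ is disjoint from $\Omega$, so $\Omega=\Theta\setminus\{\theta_0\}$ forces $\Theta_0=\{\theta_0\}$. ∎

## Appendix B
## Proof of Theorem 2

We suppress $\theta$. Fix $c,\epsilon,\eta>0$, and put

$$M_n=\mathcal R_n-\mathcal I_n,\qquad Z_n=\frac{M_n^2}{(c+\mathcal I_n)^2},\qquad v_n=\frac{j_n}{(c+\mathcal I_n)^2},$$

with $M_0=Z_0=0$. The variables $M_{k-1}$, $\mathcal I_k$, and $j_k$ are $\mathcal F_k$-measurable, and $\mathcal I_k\ge\mathcal I_{k-1}$. Hence

$$E\{Z_k|\mathcal F_k\}=\frac{M_{k-1}^2+j_k}{(c+\mathcal I_k)^2}\le Z_{k-1}+v_k.$$

Let $T\le\infty$ be the first $n\ge0$ at which $Z_n>\epsilon$ or $v_1+\cdots+v_{n+1}>\eta$. The event $\{T\ge k\}$ belongs to $\mathcal F_k$, and $Z_{k-1}$ and $v_k$ are bounded on it. Consequently,

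$$E\{Z_{T\wedge n}\}=\sum_{k\le n}E\{(Z_k-Z_{k-1})1_{\{T\ge k\}}\}\le E\Big\{\sum_{k\le T\wedge n}v_k\Big\}\le\eta.$$

If $\sup_nZ_n>\epsilon$ and $\sum_kv_k\le\eta$, then $T<\infty$ and $Z_T>\epsilon$. Markov's inequality, with $n\to\infty$, therefore gives

$$P\Big(\sup_nZ_n>\epsilon,\ \sum_kv_k\le\eta\Big)\le\eta/\epsilon. \tag{9}$$

Let $A$ be the event that $\theta\in\Omega$ and $\limsup_n(M_n/\mathcal I_n)^2>\epsilon$. On $A$, we have $\sup_nZ_n>\epsilon$ for every $c$, because $\mathcal I_n\to\infty$. Also on $A$, $\sum_kv_k\downarrow0$ as $c\to\infty$, by dominated convergence. Letting $c\to\infty$ in (9) gives $P(A)\le\eta/\epsilon$. Since $\eta$ is arbitrary, $P(A)=0$. Taking $\epsilon=1,1/2,1/3,\ldots$ proves the limit.

If $\Theta$ is finite, apply the limit to each $\theta\ne\theta_0$. Almost surely on the stated event, both $\mathcal I_n(\theta)$ and $\mathcal R_n(\theta)$ tend to infinity, while both vanish at $\theta_0$. ∎

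## Appendix C
## Proof of Proposition 1

In both models, the $x_k$ are independent and uniform on $\{-1,1\}$, and $f(x,u)=(1+xu)/2$. We take $\theta_0=0\in\Theta\subset[0,1]$, $g(y,0)=0$, and $|g|\le1/2$. Writing $u_k=g(y_k,\theta)$, we have $r_k=-\ln(1+x_ku_k)$, and so

$$\frac{u_k^2}2\le i_k=-\frac12\ln(1-u_k^2)\le\frac{2u_k^2}3,\qquad j_k\le(\ln2)^2<1. \tag{10}$$

In particular, (3) holds.

Put $c_k=\cos(2^k\pi\theta)$, so that $c_{k+1}=2c_k^2-1$. We need two facts.

a) For $n\ge2$, at least $n/3$ of $|c_1|,\ldots,|c_n|$ are at least $1/2$. Indeed, $|c_k|<1/2$ forces $c_{k+1}<-1/2$.

b) For any signs $x_1,\ldots,x_n$, some $\tilde\theta\in[1/2,1]$ has $x_kc_k=|c_k|$ for all $k\le n$. To see this, set $t_n=x_n$ and work backward by $t_k=x_k\sqrt{(1+t_{k+1})/2}$. Choose $\tilde\theta\in[1/2,1]$ with $\cos(2\pi\tilde\theta)=t_1$. The recursion then gives $c_k=t_k$ for all $k\le n$.

*First model.* Take

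$$\Theta=\{0\}\cup[1/100,1],\qquad y_k=2^k\pi,\qquad g(y,\theta)=\frac\theta2\cos(\theta y).$$

By (10) and a),

$$n\theta^2/96\le\mathcal I_n(\theta)\le n\theta^2/6\qquad(n\ge2).$$

Hence (2) holds and $\Omega=[1/100,1]$. The only minimizer of $\mathcal I_n$ over $\Theta$ is $0$. Comparison with $\theta=1/100$ shows that every minimizer over $\Omega$ is at most $1/25$.

On the other hand, a) and b) give

$$-\mathcal R_n(\tilde\theta)\ge\frac n3\ln\frac98\ge\frac n{27},$$

whereas $-\mathcal R_n(\theta)\le n\theta/2$ for every $\theta$. Every PL maximizer, over $\Theta$ or over $\Omega$, is therefore at least $2/27>1/25+1/40$.

The gap in $\Theta$ serves only to make the minimum over $\Omega$ exist. For optimization over $\Theta$, the interval $[0,1]$ works equally well.

*Second model.* Take $\Theta=[0,1]$ and

$$g(y,\theta)=\begin{cases}\frac12\theta y^2\cos\big(2^{y^{-10}}\pi\theta\big),&0<y\le1,\\[2pt] \frac12\theta y^2,&-1\le y\le0.\end{cases}$$

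For $l\ge1$, mark the block of times $2^{2^{l-1}}<k\le2^{2^l}$ with probability $1/l$, independently of the other blocks and of the symbols. Set $y_k=k^{-1/10}$ at marked times and $y_k=-1$ at all others. Then $u_k=\theta c_kk^{-1/5}/2$ at marked times and $u_k=\theta/2$ otherwise.

With probability tending to one, no time in $(\sqrt n,n]$ is marked, which gives (2). On every outcome, (10) and a) give $\mathcal I_n(\theta)\ge\theta^2n^{3/5}/96$ for $n\ge2$. Thus $\Omega=(0,1]$, and $0$ is the only minimizer of $\mathcal I_n$.

Let $n$ be the last time of a marked block, so that the block is $(\sqrt n,n]$. Bounding the first $\sqrt n$ terms separately and using a) and b), we obtain

$$-\mathcal R_n(\tilde\theta)\ge\Big(\frac n3-\sqrt n\Big)\frac{n^{-1/5}}9-\sqrt n\ln2\ge\frac{n^{4/5}}{27}-\sqrt n.$$

For every $\theta$, we also have $-\mathcal R_n(\theta)\le\sum_{k\le n}|u_k|\le\sqrt n+\theta n^{4/5}$. Hence $\hat\theta_n\ge1/27-2n^{-3/10}$ at every such $n$. By the second Borel–Cantelli lemma, almost surely infinitely many blocks are marked, so $\hat\theta_n$ does not tend to $0$. ∎
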